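# An asymptotically exact test of change-point synchronization for jumps of every size

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the hypothesis that the components of a multivariate time series change their means at one common date. The known guarantee for the Gaussian bootstrap test of this hypothesis is one-sided and uses an inflated critical value. It also assumes that the changing components are known and that their jumps are much larger than $n^{-1/2}$. We show that, without the inflation, this test can have type I error arbitrarily close to one. We then construct a randomized p-value whose distribution converges to the uniform law, uniformly over all jump sizes, all common dates and a class of short-range dependent errors with two moments. Against interior change-points it is consistent under a condition that is necessary for any valid test. One part of the construction has a finite-sample guarantee in every dimension.

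**Keywords:** Change-point, Multiple time series, Synchronization, Similar test, Subsampling, Permutation test

## 1 Introduction

Let $\mathbf X_1,\dots,\mathbf X_n\in\mathbb R^d$ be observed, with

$$X_{ij}=\mu_j+\delta_j I\{i>k_j\}+e_{ij},\qquad 1\le i\le n,\ 1\le j\le d. \tag{1.1}$$

The errors $(\mathbf e_i)$ are stationary and centered. The levels $\mu_j$, the jumps $\delta_j$ and the dates $k_j\in\{1,\dots,n-1\}$ are unknown. Put $\tau_j=k_j/n$. We test

$$H_0:\quad k_j=k_l\ \text{ whenever }\ \delta_j\delta_l\neq0. \tag{1.2}$$

A component with $\delta_j=0$ can be assigned any date, so under $H_0$ we write $k_j=k$ and $\tau_j=\tau$ for all $j$. Departure from $H_0$ is measured by

$$\Lambda=\max_{j,l}\,(\delta_j^2\wedge\delta_l^2)\,|k_j-k_l|, \tag{1.3}$$

which vanishes exactly under $H_0$.

Our starting point is [20], where a CUSUM statistic $T_n$ is calibrated by a Gaussian bootstrap. The main result there, Theorem 4.1, states that

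$$\limsup_{n\to\infty}\mathbb P(T_n\ge b_{\alpha-h_n}+u_n)\le\alpha \tag{1.4}$$

under $H_0$. Here $b_\alpha$ is the bootstrap critical value, and $u_n,h_n$ tend to zero sufficiently slowly. The theorem assumes that the set $\{j:\delta_j\neq0\}$ is known, that every nonzero jump is much larger than $n^{-1/2}$, and that the date stays away from the boundary. It also needs more than two moments, polynomially decaying dependence and a nonsingular long-run covariance.

Several other tests of (1.2) exist. Oka and Perron [16] derive the limit law of a quasi-likelihood ratio for shrinking but detectable jumps. They obtain local power when the dates differ by a multiple of the inverse squared jump size, which is the scale in (1.3). Jiang and Kurozumi [10] treat panels with cross-sectionally independent errors. Manner and Otto [13] obtain tabulated null limits for CUSUM tests when the jump vector is fixed and nonzero and the break fraction is fixed. These papers also cover regression models, which we do not. Their null limits, however, hold within one regime of jump sizes.

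Different regimes cause different difficulties. For jumps of order $n^{-1/2}$ the date cannot be estimated consistently, as emphasized in [6]. For fixed jumps the error of a date estimate depends on the entire noise distribution [8]. For confidence statements about a date, resampling is studied in [1, 3], and distribution-free sets under exchangeability are given in [5, 9]. We know of no earlier test of (1.2) that is exact across all regimes and has power at the scale (1.3).

Our contributions are the following.

1. Theorem 4.1 gives a p-value $\hat p$ with $\sup_{H_0}\sup_\alpha|\mathbb P(\hat p\le\alpha)-\alpha|\to0$. It uses no slack terms and none of the assumptions listed after (1.4). Two moments and summable dependence suffice.
2. For interior dates and $\Lambda\ge M$, the same test has limiting type II error at most $C/(\alpha M)$. Under Gaussian errors no valid test is consistent when $\Lambda$ stays bounded.
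3. Theorem 5.1 bounds the size error for every $n$ and $d$. Under geometrically decaying dependence it allows $\log d=o(n)$.
4. Proposition 2.1 shows that the slack in (1.4) cannot be deleted, so a different calibration is needed.

We combine subsampling [18], data splitting [4] and permutation tests. We also add two p-values modulo one. This is a continuous version of the similar tests of union hypotheses in [2, 15, 21], in particular the Latin square construction of Miles and Chambaz [15]. The new steps are the reduction of (1.2) to such a union hypothesis on a coarse time scale, and the use of a random block length to join this reduction to a subsampling test on a fine scale.

### 1.1 Organization

Section 2 gives the statistic, the assumptions and two negative results. Section 3 constructs a p-value on each time scale, and Section 4 combines them. Section 5 treats high dimension, and Section 6 concludes. Proofs are in the Appendix Sections 7–10.

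### 1.2 Notation

We write $|\cdot|$ for the Euclidean norm or the cardinality, and $\|Y\|_q=(\mathbb E|Y|^q)^{1/q}$. Positive and negative parts are $t_+$ and $t_-$. Set

$$\chi(t)=t_+\wedge1,\qquad \psi_\tau(t)=\frac{t_-}{\tau}+\frac{t_+}{1-\tau}\ \ge|t|.$$

"Uniform" means uniformly distributed on $[0,1]$. Auxiliary random variables are independent of each other and of the innovations that generate the data. Ties between maximizers are broken by a fixed rule. Constants $C$ may change from line to line.

## 2 Methodology

For a finite family $g=(g_j)$ of functions on a common finite set, let

$$F(g)=\sum_j\max_t g_j(t)-\max_t\sum_j g_j(t),$$

with $F=0$ for the empty family. Put $S_{ij}=\sum_{t\le i}X_{tj}$ and $V_{ij}=S_{ij}-(i/n)S_{nj}$. The statistic of [20] is $T_n=n^{-1/2}F\big((|V_{\cdot j}|)_{j\le d}\big)$.

### 2.1 A weighted test statistic

We keep this functional and weight each component by its estimated strength. Let $\hat k_j$ maximize $|V_{ij}|$ over $1\le i<n$. Let $\hat D_j=|V_{\hat k_j,j}|/n$, and let $\hat s_j$ be the sign of $V_{\hat k_j,j}$. The quantity $\hat D_j$ estimates $D_j=\tau_j(1-\tau_j)|\delta_j|$. For an integer block length $1\le m\le n/8$, define

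$$\hat J=\{j:\ m\hat D_j^2\ge1,\ m\le\hat k_j\le n-m\},\qquad T=F\big((\hat D_j|V_{\cdot j}|)_{j\in\hat J}\big). \tag{2.1}$$

### 2.2 Dependence structure

As in [20, 22], let $\mathbf e_i=H(\varepsilon_i,\varepsilon_{i-1},\dots)$ be square integrable, with i.i.d. innovations $\varepsilon_i$. Let $\mathbf e_{i,\{t\}}$ be obtained by replacing $\varepsilon_t$ with an independent copy. For $q\ge2$ put

$$\theta_{h,q,j}=\|e_{hj}-e_{hj,\{0\}}\|_q,\qquad\Theta_{r,q}=\max_j\sum_{h\ge r}\theta_{h,q,j}.$$

Fix a real sequence $\vartheta_r\downarrow0$. We denote by $\mathcal P(\vartheta)$ the class of error processes with $\Theta_{r,2}\le\vartheta_r$ for all $r\ge0$. Every process with $\Theta_{0,2}<\infty$ belongs to such a class. Dependence between components is unrestricted.

Fix also $c\in(0,1/2)$. Let $\mathcal H_1(M)$ be the set of means (1.1) with $\Lambda\ge M$ and

$$c\le\tau_j\le1-c\quad\text{for all }j. \tag{2.2}$$

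Condition (2.2) is used only in statements about power.

### 2.3 Two negative results

Algorithm 3 of [20] fits a common-break mean and adds i.i.d. $N(0,\hat\Sigma)$ noise, where $\hat\Sigma$ is a consistent estimate of the long-run covariance. From $B$ such samples it computes $T_n^{(1)},\dots,T_n^{(B)}$ and reports

$$p_0=\frac{1+|\{s:T_n\le T_n^{(s)}\}|}{B+1}.$$

**Proposition 2.1.** *Fix $\alpha,\beta\in(0,1)$ and $B\ge1/\alpha$. Let $d=2$ and $k_1=k_2=\lfloor n/2\rfloor$, and tell the algorithm that both components jump. There are fixed jumps $\delta_1=\delta_2\ne0$ and a 1-dependent Gaussian error process with long-run covariance $I_2$ such that $\liminf_n\mathbb P(p_0\le\alpha)\ge1-\beta$.*

This does not contradict (1.4). In the example $T_n=O_{\mathbb P}(n^{-1/2})$, which is of smaller order than the slack $u_n$.

The second result is a standard two-point bound.

**Proposition 2.2.** *Let the errors be i.i.d. $N(0,\sigma^2I_d)$. A test of level $\alpha$ over $H_0$ has power at most $\Phi\big(\Phi^{-1}(\alpha)+\sqrt{d\Lambda}/\sigma\big)$ at any mean (1.1), where $\Phi$ is the standard normal distribution function.*

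## 3 Calibration on two time scales

### 3.1 The fine scale: subsampling

Under $H_0$, the statistic $T$ essentially depends on the errors within distance $m$ of $k$. We recompute it with the errors from other windows.

If $\hat J\neq\emptyset$, let $\hat\tau=\hat k_j/n$ for the smallest $j\in\hat J$. For $m\le u\le n-m$, $|t|\le m$ and $j\in\hat J$, set

$$\hat g_j^u(t)=\hat s_j\hat D_j\Big[S_{u+t,j}-S_{uj}-\frac t{2m}(S_{u+m,j}-S_{u-m,j})\Big]-\hat D_j^2\psi_{\hat\tau}(t). \tag{3.1}$$

Let $T^{(u)}=F\big((\hat g^u_j)_{j\in\hat J}\big)$. With $U$ uniform, define

$$p_F=\frac1{n-2m+1}\sum_{u=m}^{n-m}\chi\big(T^{(u)}-T+U\big). \tag{3.2}$$

The variable $U$ smooths out the atoms of $T$.

Call a sequence of means and block lengths *separated* if each $mD_j^2$ tends to $0$ or to $\infty$ and, under $H_0$, so does $(k\wedge(n-k))/m$. For such a sequence put $J=\{j:mD_j^2\to\infty\}$.

**Proposition 3.1.** *Fix $d$. Consider a separated sequence with $m/n\to0$ and $\vartheta_m\to0$. The error process may vary with $n$ in $\mathcal P(\vartheta)$.*

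*(a) Under $H_0$ there is a uniform variable $p_F^\circ$, a function of $U$ and $(\varepsilon_t)_{k-2m<t\le k+m}$, such that $p_F-p_F^\circ\to0$ in probability.*

*(b) Suppose the means lie in $\mathcal H_1(M)$ and the maximum in (1.3) is attained by a pair in $J$. Then $\limsup_n\mathbb P(p_F>\alpha)\le C/(\alpha M)$ for $\alpha\in(0,1)$, with $C=C(c,d,\vartheta_0)$.*

### 3.2 The coarse scale: two permutation tests

Wherever the time axis is cut, a single common date leaves at least one side free of changes. We choose the cut from one set of blocks and test both sides on another.

Let $N=\lfloor n/(4m)\rfloor$. With i.i.d. $N(0,I_d)$ vectors $\mathbf Z_b,\mathbf Z_b'$, define for $1\le b\le N$

$$\mathbf Y_b=\frac1{\sqrt m}\sum_{i=4mb-3m+1}^{4mb-2m}\mathbf X_i+\mathbf Z_b,\qquad \mathbf Y_b'=\frac1{\sqrt m}\sum_{i=4mb-m+1}^{4mb}\mathbf X_i+\mathbf Z_b'. \tag{3.3}$$

For a list split into two groups of sizes $n_1,n_2$ with means $\bar y_1,\bar y_2$, let

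$$W=\Big(\frac{n_1n_2}{n_1+n_2}\Big)^{1/2}|\bar y_1-\bar y_2|.$$

Its permutation p-value is $\mathbb P_\pi(W^\pi>W)+U'\,\mathbb P_\pi(W^\pi=W)$. Here $W^\pi$ is computed after a uniformly random permutation of the list, and $U'$ is a fresh uniform variable. This p-value is exactly uniform for an exchangeable list [11, Section 15.2].

---

**Algorithm 1: Coarse-scale p-value**

1. For each $j$, let $\hat a_j$ maximize $\big|\sum_{b\le a}(Y_{bj}-\bar Y_{\cdot j})\big|$ over $1\le a<N$. Call the maximum $N\hat A_j$.
2. Among pairs $(j,l)$ with $\hat a_l-\hat a_j\ge32$, select one maximizing $(\hat A_j^2\wedge\hat A_l^2)(\hat a_l-\hat a_j)$. If there is no such pair, return a fresh uniform variable as $p_C$.
3. Put $\hat b=\lfloor(\hat a_j+\hat a_l)/2\rfloor$. Let $p_L$ be the permutation p-value of $(Y'_{bj})_{b<\hat b}$, split after index $\hat a_j$. Let $p_R$ be that of $(Y'_{bl})_{b>\hat b}$, split after index $\hat a_l$.
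4. Return $p_C=(p_L+p_R)\bmod1$.

---

The variable $p_C$ is small when both $p_L$ and $p_R$ are small. It is uniform as soon as one of them is uniform and independent of the other. The unknown jumps therefore drop out of its null distribution without being estimated.

Let $\tilde{\mathbf e}_i=\mathbb E[\mathbf e_i\mid\varepsilon_{i-m},\dots,\varepsilon_i]$. Let $\tilde p_C$ be the output of Algorithm 1 when $\mathbf e_i$ is replaced by $\tilde{\mathbf e}_i$ in (1.1). Put

$$\omega=(nd/m)^{1/2}\,\Theta_{m+1,2}. \tag{3.4}$$

**Proposition 3.2.** *The following hold for all $n$, $d$ and $m\le n/8$.*

*(a) The laws of $((\varepsilon_t)_t,U,p_C)$ and $((\varepsilon_t)_t,U,\tilde p_C)$ are within $\omega$ in total variation.*

*(b) Under $H_0$, $\tilde p_C$ is uniform and independent of $\big(U,(\varepsilon_t)_{k-2m<t\le k+m}\big)$.*

## 4 The complete algorithm and its theoretical validity

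No deterministic block length is separated from every configuration of jumps. A given configuration, however, rules out only a small fraction of the available scales. We therefore draw $m$ at random.

**Assumption 4.1.** *$\mathcal M_n$ is a set of powers of two in $[1,n/8]$, with $|\mathcal M_n|\to\infty$ and*

$$\max_{m\in\mathcal M_n}\Big(\frac mn+\frac{n\vartheta_m^2}{m}\Big)\to0.$$

Such sets exist for every $\vartheta$. Take the powers of two in $[n/L_n^2,\,n/L_n]$, where $L_n\to\infty$, $L_n\le n^{1/4}$ and $L_n\vartheta_{\lfloor\sqrt n\rfloor}\to0$. Under the decay assumed in [20], $\vartheta_r=O(r^{-A})$ with $A>1$, and the powers of two in $[n^{1/3},n^{2/3}]$ will do.

---

**Algorithm 2: Test of synchronization**

1. Draw $m$ uniformly from $\mathcal M_n$.
2. Compute $p_F$ by (3.2) and $p_C$ by Algorithm 1.
3. Return $\hat p=1-(1-p_F\wedge p_C)^2$. Reject $H_0$ if $\hat p\le\alpha$.

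---

**Theorem 4.1.** *Fix $d$ and $\vartheta$, and grant Assumption 4.1.*

*(a) With the supremum over $H_0$ ranging over all $\mu,\delta\in\mathbb R^d$ and all $1\le k<n$,*

$$\lim_{n\to\infty}\ \sup_{\mathcal P(\vartheta)}\ \sup_{H_0}\ \sup_{0\le\alpha\le1}\big|\mathbb P(\hat p\le\alpha)-\alpha\big|=0. \tag{4.1}$$

*(b) There is $C=C(c,d,\vartheta_0)$ such that, for all $\alpha\in(0,1)$ and $M>0$,*

$$\limsup_{n\to\infty}\ \sup_{\mathcal P(\vartheta)}\ \sup_{\mathcal H_1(M)}\mathbb P(\hat p>\alpha)\le\frac{C}{\alpha M}. \tag{4.2}$$

Part (a) allows any mixture of zero, $n^{-1/2}$-sized, shrinking, fixed and diverging jumps. By part (b), the test is consistent whenever $\Lambda\to\infty$ and (2.2) holds. Proposition 2.2 shows that $\Lambda\to\infty$ is necessary. For fixed break fractions this is the power condition of [20, Theorem 4.2], while here the fractions may also approach each other.

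**Remark 1.** The two parts should be read together. One could obtain (4.1) alone by rejecting when either an $\alpha$-coin or a test of vanishing size rejects. By Proposition 2.2, the power of that procedure under Gaussian errors tends to $\alpha$ whenever $\Lambda$ is bounded. It therefore violates (4.2).

The p-value $\hat p$ is randomized, and $p_C$ is not monotone in $(p_L,p_R)$. Non-monotone similar tests have been criticized in [17]. At the cost of exactness, the randomization can be removed by the averaging argument of [14].

**Corollary 4.1.** *Under the conditions of Theorem 4.1, let $\bar p=\mathbb E[\hat p\mid\mathbf X_1,\dots,\mathbf X_n]$. The nonrandomized test that rejects when $\bar p\le\alpha/2$ has size at most $\alpha+o(1)$, uniformly over $H_0$ and $\mathcal P(\vartheta)$. It is consistent whenever $\Lambda\to\infty$ and (2.2) holds.*

## 5 Test of synchronization in high dimension

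When $d$ is large we use Algorithm 1 alone, with a deterministic $m$. Let $\Lambda_m$ be the maximum in (1.3) restricted to pairs with $|k_j-k_l|\ge512m$.

**Theorem 5.1.** *Let $n$, $d$ and $m\le n/8$ be arbitrary, and let $\omega$ be given by (3.4).*

*(a) Under $H_0$, $\ \sup_{0\le\alpha\le1}|\mathbb P(p_C\le\alpha)-\alpha|\le\omega$.*

*(b) Suppose that (2.2) holds, that $\Lambda_m>0$, and that $\sigma_q:=1+\Theta_{0,q}<\infty$ for some $q\ge2$. Then, for $\alpha\in(0,1)$ and with $C$ depending only on $c$,*

$$\mathbb P(p_C>\alpha)\le\omega+\frac C\alpha\Big(\frac{\sigma_q^2}{\Lambda_m}+\frac mn\Big)+d\Big(\frac{Cq\sigma_q^2}{\Lambda_m}\Big)^{q/2}. \tag{5.1}$$

**Remark 2.** The size error $\omega$ behaves as follows.

- If $\mathbf e_i$ is a function of $\varepsilon_{i-m},\dots,\varepsilon_i$, for instance if the errors are i.i.d., then $\omega=0$. The p-value is then exactly uniform in finite samples.
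- If $\Theta_{r,2}=O(r^{-A})$ and $m=\lfloor n/\log n\rfloor$, then $\omega\to0$ for $d=o(n^{2A}/(\log n)^{2A+1})$.
- If $\Theta_{r,2}$ decays geometrically, a large multiple of $\log(nd)$ serves as $m$, so $\log d=o(n)$ suffices.

**Remark 3.** Theorem 14.1 of [20] needs $d=O(n)$, further rate restrictions, and knowledge of the changing components. Consider nondegenerate noise, jumps of common order $\delta$, and two dates a fixed fraction of $n$ apart. The power condition (5.3) of [20] then requires at least $n\delta^2\gg d^3$. If $\sigma_q$ is bounded and $\omega+m/n\to0$, the bound (5.1) requires only $n\delta^2\gg d^{2/q}$. We do not claim that this dependence on $d$ is optimal.

## 6 Conclusion

In fixed dimension, synchronization can be tested at asymptotically exact level on the whole null hypothesis, and exactness costs nothing in the rate of detection. Neither a Gaussian approximation nor an estimate of the long-run covariance is needed.

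The results are theoretical. The numerical constants were chosen to keep the proofs short, (4.1) comes without a rate, and we report no simulations. The threshold in (2.1) and the auxiliary noise in (3.2) and (3.3) fix a unit of measurement. Any fixed unit gives the same theorems, but its choice will affect finite-sample power.

## 7 Proofs of Section 2

We begin with three lemmas used throughout. The first two are standard [7, 12, 22].

Call a centered sequence $(\xi_i)$ *$(q,\kappa)$-regular* if, for every finite interval $I$ of indices,

$$\Big\|\max_{I'}\Big|\sum_{i\in I'}\xi_i\Big|\Big\|_q\le\kappa|I|^{1/2},$$

where $I'$ ranges over the subintervals of $I$. If $(\xi_i)_{i\le N}$ is $(q,\kappa)$-regular, then $\|\bar\xi\|_q\le\kappa/\sqrt N$, so $(\xi_i-\bar\xi)_{i\le N}$ is $(q,2\kappa)$-regular.

**Lemma 7.1.** *Let $\xi_i$ be $e_{ij}$ or $\tilde e_{ij}$ with $\Theta=\Theta_{0,q}$, or let $\xi_i=e_{ij}-\tilde e_{ij}$ with $\Theta=\Theta_{m+1,q}$. Then $\|\sum_ia_i\xi_i\|_q\le\sqrt{q-1}\,|a|\,\Theta$ for every finite real vector $a$, and $(\xi_i)$ is $(q,4\sqrt q\,\Theta)$-regular.*

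*Proof.* Let

$$\zeta_{i,h}=\mathbb E[e_{ij}\mid\varepsilon_{i-h},\dots,\varepsilon_i]-\mathbb E[e_{ij}\mid\varepsilon_{i-h+1},\dots,\varepsilon_i],$$

where the second term is zero for $h=0$. The three sequences are the sums of $\zeta_{i,h}$ over $h\ge0$, over $0\le h\le m$ and over $h>m$.

Since $\zeta_{i,h}$ is a conditional expectation of $e_{ij}-e_{ij,\{i-h\}}$, we have $\|\zeta_{i,h}\|_q\le\theta_{h,q,j}$. For fixed $h$ and decreasing $i$, the $\zeta_{i,h}$ are martingale differences. Such differences $\Delta_i$ satisfy $\|\sum\Delta_i\|_q^2\le(q-1)\sum\|\Delta_i\|_q^2$ by [19]. Summing over $h$ gives the first claim.

For the second claim, a sum over a subinterval is a difference of two values of the martingale, and Doob's inequality costs a further factor $q/(q-1)\le2$. ∎

For an anchor $u$, the *two-sided partial sums* of $(\xi_i)$ are $z(t)=\sum_{u<i\le u+t}\xi_i$ for $t\ge0$ and $z(t)=-\sum_{u+t<i\le u}\xi_i$ for $t<0$.

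**Lemma 7.2.** *For a $(q,\kappa)$-regular sequence and $a,b>0$,*

$$\Big\|\sup_t\frac{|z(t)|}{a+b|t|}\Big\|_q\le\frac{9\kappa}{\sqrt{ab}}.$$

*Proof.* For real $r>0$ we have $\|\max_{|t|\le r}|z(t)|\|_q\le\kappa\sqrt{2r}$. The range $|t|\le a/b$ thus contributes at most $\sqrt2\kappa/\sqrt{ab}$. For $i\ge0$, the range $2^ia/b<|t|\le2^{i+1}a/b$ contributes at most $2^{1-i/2}\kappa/\sqrt{ab}$. Add these bounds. ∎

The next lemma allows a non-integer date, because a change may fall inside a block of (3.3).

**Lemma 7.3.** *Let $y_b=\mu+\delta\chi(b-x)+\xi_b$ for $1\le b\le N$, where $x\in[1,N-1]$ and $(\xi_b)$ is $(q,\kappa)$-regular. Put $\tau=x/N$, $D=\tau(1-\tau)|\delta|$, $V_i=\sum_{b\le i}(y_b-\bar y)$ and $V^\circ=\max(|V_{\lfloor x\rfloor}|,|V_{\lceil x\rceil}|)$. Then*

$$\mathbb EV_i=-\operatorname{sign}(\delta)\,D\,\big(N-\psi_\tau(i-x)\big). \tag{7.1}$$

*There is an absolute constant $C$ such that, for each $w>0$, with probability at least $1-(C\kappa^2/w)^{q/2}$ the following hold for all $i$:*

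$$|V_i-\mathbb EV_i|\le\tfrac12\sqrt{Nw},\qquad D\,(V^\circ-|V_i|)\ge\tfrac12D^2\lfloor|i-x|\rfloor-w. \tag{7.2}$$

*On this event, any maximizer $\hat a$ of $|V_i|$ and the value $\hat D=|V_{\hat a}|/N$ satisfy*

$$D^2\lfloor|\hat a-x|\rfloor\le2w,\qquad \tfrac12D-\tfrac12\sqrt{w/N}\le\hat D\le D+\tfrac12\sqrt{w/N}. \tag{7.3}$$

*Proof.* Formula (7.1) follows from $\sum_{b\le i}\chi(b-x)=(i-x)_+$. The variables $V_i-\mathbb EV_i$ are the partial sums of a $(q,2\kappa)$-regular sequence, so Markov's inequality gives the first bound in (7.2).

The second bound is trivial if $D=0$. Otherwise, by symmetry, take $\delta<0$, so that $\mathbb EV_i\ge0$. Given $i$, let $i_0=\lfloor x\rfloor$ if $i\le x$ and $i_0=\lceil x\rceil$ otherwise. Then $r:=|i-i_0|=\lfloor|i-x|\rfloor$ and $\mathbb EV_{i_0}-\mathbb EV_i\ge Dr$. Apply Lemma 7.2 at both possible anchors with $a=w/D$ and $b=D/2$. With the stated probability, for all $i$,

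$$V^\circ-V_i\ge V_{i_0}-V_i\ge Dr/2-w/D.$$

The maximum $E^*$ of $\mathbb EV_i$ is attained at $\lfloor x\rfloor$ or $\lceil x\rceil$, and $E^*\ge Dr$. Also $E^*\ge DN/2$, since $\psi_\tau(t)\le N/2$ for $|t|\le1/2$. Using $\sqrt{Nw}\le DN/4+w/D$, we obtain

$$V^\circ+V_i\ge E^*-\sqrt{Nw}\ge Dr/2+DN/4-\sqrt{Nw}\ge Dr/2-w/D.$$

This proves (7.2). Then (7.3) follows from $|V_{\hat a}|\ge V^\circ$ and $DN/2\le E^*\le DN$. ∎

*Proof of Proposition 2.1.* Take $\delta_1=\delta_2=\delta<0$ and $\mathbf e_i=\boldsymbol\xi_i+K(\boldsymbol\zeta_i-\boldsymbol\zeta_{i-1})$, where all $\boldsymbol\xi_i,\boldsymbol\zeta_i$ are independent $N(0,I_2)$. The long-run covariance is $I_2$ for every $K$.

By (7.2), the individual CUSUM maximizers and the maximizer of $|V_{i1}|+|V_{i2}|$ are $k+O_{\mathbb P}(1)$. Hence the fitted break fraction converges in probability to $1/2$, and the fitted jumps to $\delta$.

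Apply Lemma 7.3 conditionally to a bootstrap sample, with $q=2$ and $w=D^2/4$. On an event of probability tending to one, both bootstrap CUSUMs peak at the fitted date except with conditional probability $C/\delta^2$. Here $C$ does not depend on $K$. Fix $\delta$ with $BC/\delta^2\le\beta/2$. Then all $B$ bootstrap statistics vanish with probability at least $1-\beta/2-o(1)$. If also $T_n>0$, then $p_0=1/(B+1)\le\alpha$.

The maximizers are almost surely unique, so $T_n=0$ implies $\hat k_1=\hat k_2$. The two components are independent, and therefore

$$\mathbb P(T_n=0)\le o(1)+\max_{n/4\le i\le3n/4}\mathbb P(\hat k_1=i).$$

On this range all $V_{i1}$ are positive with probability tending to one. Fix an integer $R$. Then $\hat k_1=i$ forces

$$0\ge V_{i+t,1}-V_{i1}=K(\zeta_{i+t,1}-\zeta_{i1})+r_t,\qquad1\le t\le R,$$

where $\|r_t\|_2\le\sqrt R+R|\delta|+o(1)$ uniformly in $i$. Divide by $K$, and note that $\zeta_{i1}$ is the largest of $\zeta_{i1},\dots,\zeta_{i+R,1}$ with probability $1/(R+1)$. This gives

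$$\limsup_{K\to\infty}\limsup_{n\to\infty}\mathbb P(T_n=0)\le\frac1{R+1}.$$

As $R$ is arbitrary, a large $K$ gives $\limsup_n\mathbb P(T_n=0)\le\beta/2$. ∎

*Proof of Proposition 2.2.* Let $l$ maximize $|\delta_l|$, and move every date to $k_l$. The resulting mean satisfies $H_0$. Its squared Euclidean distance from the original mean is $\sum_j\delta_j^2|k_j-k_l|\le d\Lambda$. The Neyman–Pearson lemma for these two Gaussian laws gives the bound. ∎

## 8 Proofs of Section 3

### 8.1 Proof of Proposition 3.1

We use the lemmas with $q=2$. Their constants are uniform over $\mathcal P(\vartheta)$. Let $s_j=-\operatorname{sign}\delta_j$.

By (7.1) and (7.2), $\hat D_j-D_j=O_{\mathbb P}(n^{-1/2})$. Since $m/n\to0$, we have $\hat J\subseteq J$ with probability tending to one. For $j\in J$ we have $nD_j^2\to\infty$, and Lemma 7.3 gives

$$\hat D_j/D_j\xrightarrow{\mathbb P}1,\qquad\mathbb P(\hat s_j=s_j)\to1,\qquad\hat k_j-k_j=O_{\mathbb P}(D_j^{-2})=o_{\mathbb P}(m). \tag{8.1}$$

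**Behavior under $H_0$.** Suppose that $J=\emptyset$ or $(k\wedge(n-k))/m\to0$. Then $\hat J=\emptyset$ and $p_F=U$ with probability tending to one, and we take $p_F^\circ=U$.

In the remaining case $J\ne\emptyset$ and $(k\wedge(n-k))/m\to\infty$. By (8.1), $\mathbb P(\hat J=J)\to1$, and both $\hat\tau/\tau$ and $(1-\hat\tau)/(1-\tau)$ tend to one in probability.

Let $z_j^u$ and $\tilde z_j^u$ be the two-sided partial sums of $(e_{ij})$ and $(\tilde e_{ij})$ at anchor $u$. For $j\in J$ and $|t|\le m$ define

$$f_j(t)=D_j^2\psi_\tau(t),\qquad g_j^u(t)=s_jD_j\tilde z_j^u(t)-f_j(t),\qquad Q^u=F\big((g_j^u)_{j\in J}\big).$$

*Step 1: a common form for $T$ and $T^{(u)}$.* Apply (7.2) with $w=mD_j^2/4\to\infty$. With probability tending to one, $|V_{ij}|<|V_{kj}|$ for all $j\in J$ and all $|i-k|>m$. All maxima in $T$ are then attained within distance $m$ of $k$.

For $|t|\le m$ we have $\psi_\tau(t)\le mn/(k\wedge(n-k))=o(n)$. By (7.1), with probability tending to one $|V_{k+t,j}|=s_jV_{k+t,j}$ on this range. Adding constants to the functions does not change $F$. Hence, with probability tending to one, $T=F(g')$ for a family of the form

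$$g_j'(t)=s_j\hat D_j\big(z_j^u(t)-t\beta_j\big)-\rho_j(t)f_j(t),\qquad j\in J,\ |t|\le m, \tag{8.2}$$

with $u=k$, $\beta_j=n^{-1}\sum_ie_{ij}$ and $\rho_j(t)=\hat D_j/D_j$.

Now let $u$ be drawn uniformly from $\{m,\dots,n-m\}$, independently of everything else. With probability tending to one $|u-k|\ge m$, and then the means cancel in (3.1). So $T^{(u)}$ also has the form (8.2) with probability tending to one. Here $\beta_j$ is the average of $e_{ij}$ over $(u-m,u+m]$, and $\rho_j(t)=\hat D_j^2\psi_{\hat\tau}(t)/f_j(t)$ for $t\ne0$, with $\rho_j(0)=1$.

In both cases $\max_t|\rho_j(t)-1|=o_{\mathbb P}(1)$ and $\beta_j=O_{\mathbb P}(m^{-1/2})=o_{\mathbb P}(D_j)$.

*Step 2: comparison with $Q^u$.* In either case Lemmas 7.1 and 7.2 give

$$R:=\max_{j\in J}\max_t\big(D_j|\tilde z_j^u(t)|-\tfrac12f_j(t)\big)=O_{\mathbb P}(1),\qquad\max_t\frac{D_j|z_j^u(t)-\tilde z_j^u(t)|}{1+f_j(t)}=O_{\mathbb P}(\vartheta_m).$$

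Moreover,

$$|g_j'-g_j^u|\le\hat D_j|z_j^u-\tilde z_j^u|+|\hat D_j-D_j||\tilde z_j^u|+\hat D_j|\beta_j||t|+|\rho_j-1|f_j.$$

Since $f_j(t)\ge D_j^2|t|$, there is $\eta=o_{\mathbb P}(1)$ with $|g_j'(t)-g_j^u(t)|\le\eta(1+f_j(t))$ for all $j$ and $t$. The definition of $R$ gives $f_j\le2(R-g_j^u)$, and so

$$(1+2\eta)g_j^u-\eta(1+2R)\le g_j'\le(1-2\eta)g_j^u+\eta(1+2R).$$

Sum over $j$ in any $A\subseteq J$ and maximize over $t$. Since $g_j^u(0)=0$, the maximum of $\sum_{j\in A}g_j^u$ is nonnegative. For $\eta\le1/2$, it therefore differs from the maximum of $\sum_{j\in A}g_j'$ by at most $|A|\eta(1+2R)$.

Taking for $A$ the singletons and $J$ yields $|F(g')-Q^u|\le2d\eta(1+2R)=o_{\mathbb P}(1)$. We have shown that

$$|T-Q^k|+\frac1{n-2m+1}\sum_{u=m}^{n-m}\big(|T^{(u)}-Q^u|\wedge1\big)\xrightarrow{\mathbb P}0. \tag{8.3}$$

*Step 3: calibration.* For each $n$ the sequence $(Q^u)_u$ is stationary, and $Q^u$ is a function of $(\varepsilon_t)_{u-2m<t\le u+m}$. Let $\hat\Psi(x)$ be the average of $\chi(Q^u-x)$ over $m\le u\le n-m$, and let

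$$\Psi(x)=\mathbb E\chi(Q^k-x)=\mathbb P(Q^k-U>x).$$

Terms whose indices differ by at least $3m$ are independent, so $\operatorname{Var}\hat\Psi(x)\le Cm/n$ for every $x$. Both functions are nonincreasing with values in $[0,1]$, and $\Psi$ is continuous. Compare them at points where $\Psi$ equals $1/r,\dots,(r-1)/r$, and then let $r\to\infty$. This gives $\sup_x|\hat\Psi(x)-\Psi(x)|\to0$ in probability.

The function $\chi$ is 1-Lipschitz with values in $[0,1]$, so (8.3) implies $p_F=\Psi(Q^k-U)+o_{\mathbb P}(1)$. The variable $p_F^\circ=\Psi(Q^k-U)$ is uniform, because $\Psi$ is the continuous survival function of $Q^k-U$. This proves (a).

**Behavior under the alternative.** Put $M'=c^2(1-c)^2M$. We may assume $M'\ge16$, since otherwise the bound is trivial for large $C$. By (2.2) and (8.1), the event

$$\mathcal E=\{\hat J=J,\ \ 1/2\le\hat D_j/D_j\le2\text{ for all }j\in J\}$$

has probability tending to one.

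Let $j,l\in J$ attain the maximum in (1.3). Then $D_j^2|i-k_j|+D_l^2|i-k_l|\ge M'$ for every $i$. Apply (7.2) to these two components with $w=M'/8$. On $\mathcal E$, outside an event of probability $C/M$,

$$T=\min_i\sum_{r\in\hat J}\hat D_r\Big(\max_{i'}|V_{i'r}|-|V_{ir}|\Big)\ge\tfrac12\Big(\frac{M'}2-2w\Big)=\frac{M'}8.$$

When this holds, $p_F$ is at most the fraction of $u$ with $T^{(u)}>M'/16$.

All but a fraction $O(dm/n)$ of the $u$ satisfy $|u-k_r|\ge m$ for every $r$. For such $u$, the bracket in (3.1) for component $r$ is the two-sided partial sum $\hat z_r$ of a $(2,C)$-regular sequence. Since $\hat g_r^u(0)=0$, on $\mathcal E$ we have

$$T^{(u)}\le\sum_{r\in J}\max_t\big(2D_r|\hat z_r(t)|-\tfrac14D_r^2|t|\big).$$

Apply Lemma 7.2 with $a=M'/(32dD_r)$ and $b=D_r/8$. The right side then exceeds $M'/16$ with probability at most $C/M$. Markov's inequality for the fraction of such $u$ proves (b). ∎

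### 8.2 Proof of Proposition 3.2

(a) Given the innovations, the array (3.3) and its version with $\tilde{\mathbf e}_i$ are Gaussian vectors in $\mathbb R^{2Nd}$ with identity covariance. Their total variation distance is at most the distance between their means. By Lemma 7.1, the expected squared distance between the means is at most $2Nd\,\Theta_{m+1,2}^2\le\omega^2$. Both p-values are the same function of the respective array and of independent uniform variables. Integrating over the innovations proves (a).

(b) In this part all quantities are computed with $\tilde{\mathbf e}_i$. Let

$$I_b=(4mb-2m,\,4mb],\qquad\Pi_b=\big((\varepsilon_t)_{t\in I_b},\mathbf Z_b'\big).$$

Let $\mathcal G$ be generated by $U$, all $\mathbf Z_b$, and the innovations outside $\bigcup_bI_b$. The $\Pi_b$ are i.i.d. and independent of $\mathcal G$. The noise in $\mathbf Y_b'$ is the same function of $\Pi_b$ for every $b$. The vector $\mathbf Y_b$ involves only innovations in $(4mb-4m,4mb-2m]$, so the selection in Algorithm 1 is $\mathcal G$-measurable.

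Condition on $\mathcal G$. If no pair is selected, $\tilde p_C$ is a fresh uniform variable. Otherwise there are two cases.

*Case $k\ge4m\hat b$.* For $b<\hat b$ we have $I_b\subset(-\infty,k-4m]$. The list $(Y_{bj}')_{b<\hat b}$ is therefore i.i.d., and $p_L$ is uniform. It is a function of $(\Pi_b)_{b<\hat b}$ and its own tie-breaking variable. These are conditionally independent of $p_R$ and $(\varepsilon_t)_{k-2m<t\le k+m}$, taken jointly.

*Case $k<4m\hat b$.* For $b>\hat b$ we have $I_b\subset(k+2m,\infty)$. The same argument applies with $p_L$ and $p_R$ exchanged.

A uniform variable stays uniform after an independent shift modulo one. So in every case $\tilde p_C$ is uniform given $\mathcal G$ and $(\varepsilon_t)_{k-2m<t\le k+m}$. ∎

## 9 Proofs of Section 4

*Proof of Theorem 4.1.* Choose $K_n\to\infty$ with $\log K_n=o(|\mathcal M_n|)$. Given the mean, call $m\in\mathcal M_n$ *bad* if one of the $d+1$ numbers

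$$D_1^{-2},\ \dots,\ D_d^{-2},\ k_1\wedge(n-k_1)$$

lies in $[m/K_n,mK_n]$, where $0^{-2}=\infty$. At most $(d+1)(2\log_2K_n+1)$ values are bad. A bad value is thus drawn with probability $o(1)$, uniformly over all means.

It therefore suffices to prove the two claims along an arbitrary sequence of means, error processes and deterministic values of $m$ that are not bad. Every subsequence has a further subsequence that is separated, so we may assume separation. Assumption 4.1 gives $m/n\to0$, $\vartheta_m\to0$ and $\omega\to0$.

(a) By Propositions 3.1(a) and 3.2(b), $p_F^\circ$ and $\tilde p_C$ are independent uniform variables. By Proposition 3.2(a), the law of $(p_F^\circ,p_C)$ is within $\omega$ of their joint law. Since $p_F-p_F^\circ\to0$ in probability, $(p_F,p_C)$ converges in distribution to a pair of independent uniform variables.

The map $(x,y)\mapsto1-(1-x\wedge y)^2$ is continuous and sends such a pair to a uniform variable. So $\hat p$ converges in distribution to the uniform law. Pólya's theorem makes the convergence uniform in $\alpha$.

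(b) Pass to a subsequence on which one pair $(j,l)$ attains the maximum in (1.3). Note that $\hat p\le2(p_F\wedge p_C)$. If $j,l\in J$, apply Proposition 3.1(b) at level $\alpha/2$.

Otherwise (2.2) gives $m(\delta_j^2\wedge\delta_l^2)\to0$, and hence

$$\frac{|k_j-k_l|}m\ge\frac{M}{m(\delta_j^2\wedge\delta_l^2)}\to\infty.$$

So $\Lambda_m\ge M$ for large $n$. Apply Theorem 5.1(b), which is proved independently in Section 10, with $q=2$ and level $\alpha/2$. ∎

*Proof of Corollary 4.1.* By Markov's inequality, Jensen's inequality and (4.1), uniformly under $H_0$,

$$\mathbb P(\bar p\le\alpha/2)\le\frac2\alpha\mathbb E(\alpha-\bar p)_+\le\frac2\alpha\mathbb E(\alpha-\hat p)_+=\alpha+o(1).$$

If $\Lambda\to\infty$ and (2.2) holds, then (4.2) gives $\hat p\to0$ in probability. Hence $\mathbb E\bar p=\mathbb E\hat p\to0$. ∎

## 10 Proofs of Section 5

*Proof of Theorem 5.1.* Part (a) is immediate from Proposition 3.2.

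For (b), Proposition 3.2(a) lets us replace $\mathbf e_i$ by $\tilde{\mathbf e}_i$ at the cost of $\omega$. Then $(\mathbf Y_b)$ is independent of $(\mathbf Y_b')$. By Lemma 7.1 and Doob's inequality, each component of either sequence has i.i.d. noise that is $(q,4\sqrt q\,\sigma_q)$-regular and has variance at most $\sigma_q^2$. We may assume $N\ge32/c$, since otherwise $Cm/n\ge1$ for a suitable $C$.

The block means have the form

$$\mathbb EY_{bj}=\sqrt m\,\big(\mu_j+\delta_j\chi(b-x_j)\big),\qquad\mathbb EY_{bj}'=\sqrt m\,\big(\mu_j+\delta_j\chi(b-x_j')\big),$$

where $x_j$, $x_j'$ and $k_j/(4m)$ lie in a common interval of length one. By (2.2), $x_j,x_j'\in[cN/2,(1-c/2)N]$. Put

$$\gamma_j=\sqrt m\,|\delta_j|,\qquad A_j=\gamma_j\frac{x_j}N\Big(1-\frac{x_j}N\Big)\in\Big[\frac{c\gamma_j}4,\frac{\gamma_j}4\Big].$$

Let $M_1=c^2\Lambda_m/128$, $\eta=2^{-12}c$ and $w=\eta M_1$. By Lemma 7.3, outside an event of probability $d(Cq\sigma_q^2/\Lambda_m)^{q/2}$, every $j$ satisfies

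$$A_j^2\big(|\hat a_j-x_j|-1\big)\le2w,\qquad\tfrac12A_j-\tfrac12\sqrt{w/N}\le\hat A_j\le A_j+\tfrac12\sqrt{w/N}. \tag{10.1}$$

Condition on a realization of $(\mathbf Y_b)$ for which (10.1) holds. For a pair $(j,l)$ write

$$A=A_j\wedge A_l,\qquad\hat A=\hat A_j\wedge\hat A_l,\qquad G=x_l-x_j,\qquad\hat G=\hat a_l-\hat a_j.$$

*Step 1: some pair has a high score.* Take the pair attaining $\Lambda_m$, ordered so that $k_j<k_l$. Then $G\ge(k_l-k_j)/(8m)\ge64$ and $A^2G\ge M_1$. Since $G\le N$, we have $w/N\le\eta A^2$. Hence (10.1) gives

$$\hat A\ge A/4,\qquad\hat G\ge G-2-4\eta G\ge G/2\ge32.$$

This pair is eligible in Algorithm 1, and its score is at least $M_1/32$.

*Step 2: the selected pair is well localized.* From now on $(j,l)$ is the selected pair, so $\hat A^2\hat G\ge M_1/32$ and $32\le\hat G\le N$. Then $w/N\le32\eta\hat A^2$, and (10.1) gives $A\ge\hat A/2$. Hence $A^2\hat G\ge M_1/128$. For $r\in\{j,l\}$ it follows that

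$$\gamma_r^2\hat G\ge\frac{M_1}8,\qquad|\hat a_r-x_r'|\le2+256\eta\hat G=2+\frac{c\hat G}{16}\le\frac{\hat G\wedge cN}8. \tag{10.2}$$

*Step 3: both p-values are small.* The two groups of the left list have sizes

$$n_1=\hat a_j\ge3cN/8,\qquad n_2=\lfloor\hat G/2\rfloor-1\in[3\hat G/8,\,7\hat G/8].$$

By (10.2), the average of $\chi(b-x_j')$ is at most $1/3$ on the first group and at least $2/3$ on the second. So the mean $\nu$ of the signed version of $W$ satisfies

$$\nu^2\ge\frac{n_1\wedge n_2}2\cdot\frac{\gamma_j^2}9\ge\frac{c\,\gamma_j^2\hat G}{48}.$$

Its variance is at most $\sigma_q^2$, so $\mathbb P(W<|\nu|/2)\le4\sigma_q^2/\nu^2$.

Let $v$ be the sample variance of the list, with divisor $n_1+n_2-1$. The second moment of $W^\pi$ over permutations equals $v$, so $p_L\le v/W^2$ by Markov's inequality. The sum of $\chi(b-x_j')$ over the list is at most $n_2+\hat G/8\le\hat G$. This gives $\mathbb Ev\le\sigma_q^2+\gamma_j^2\hat G/n_1$. Therefore

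$$\mathbb Ep_L\le\frac{4\sigma_q^2+4\mathbb Ev}{\nu^2}\le C\Big(\frac{\sigma_q^2}{\Lambda_m}+\frac1N\Big).$$

The right list has groups of sizes $N-\hat a_l\ge3cN/8$ and $\lceil\hat G/2\rceil\in[3\hat G/8,7\hat G/8]$. The same argument, with $1-\chi(b-x_l')$ in place of $\chi(b-x_j')$, gives the same bound for $\mathbb Ep_R$.

Finally, $p_C\le p_L+p_R$ and $1/N\le8m/n$. Markov's inequality yields (5.1). ∎
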